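# A SHORT PROOF OF THE SOLUTION FORMULA FOR ESTIMATION WITH BOUNDED DATA UNCERTAINTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrasekaran, Golub, Gu, and Sayed found all minimizers of the worst-case residual of a linear system with full column rank, when the matrix and the right-hand side have separate perturbation bounds in the 2-norm. Suppose that the right-hand side is nonzero and the bound on the matrix perturbation is positive. Then, apart from one degenerate case, the minimizer is unique. It is zero, the exact solution, or a regularized solution whose parameter is the only positive root of a secular equation. In the degenerate case the minimizers fill a segment. We prove the complete result from the Cauchy–Schwarz inequality and the intermediate value theorem. One linear identity gives uniqueness of the minimizer in all nondegenerate cases at once, and uniqueness of the root follows from it.

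**Key words.** Least-squares estimation, bounded uncertainty, regularization, secular equation, optimality certificate.

**AMS subject classifications.** 15A06, 65F20, 65K10, 93E24

## 1. Introduction

A least-squares estimate treats the coefficient matrix as exact. When the matrix is known only to within a given tolerance, one may instead ask for the estimate whose largest possible residual is smallest. Chandrasekaran, Golub, Gu, and Sayed [2, Theorem 3.6] solved this problem in terms of two thresholds and a scalar secular equation.

Their answer is short, but its derivation has several stages. They differentiate the secular function to show that its positive roots are simple and that there is at most one. They treat the threshold values by a perturbation argument. They then relate the determinant of the Hessian of the cost to the derivative of the secular function. Finally, they compare the points at which the cost is not differentiable.

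Several other approaches are available. El Ghaoui and Lebret [3] use conic duality and a one-dimensional convex search. They bound the two perturbations jointly, which makes the cost strictly convex, whereas the cost considered here need not be. Sayed, Nascimento, and Chandrasekaran [5] develop the problem of [2] geometrically, and Watson [7] extends it to other norms. For related robust regression problems, the thresholds at which zero or a minimum-norm interpolant becomes optimal are found in [4, Theorem 1 and Proposition 3] and [6, Sec. 6]. (The descriptions of [3, 5, 7] have not been rechecked against their full texts.)

The proof below borrows three things. The reduction to a sum of two norms is from [2, 3]. The lower bound (3.2) is standard weak duality. The idea that one dual vector constrains every minimizer is also standard. The closest use of it known to us is by Berk, Brugiapaglia, and Hoheisel [1, Proposition 3.1 and Corollary 3.2], for an $\ell_1$ penalty.

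The simplification comes from the next step. With a Euclidean penalty, the two equality conditions in the lower bound combine into a linear equation (3.3) for the single number $\|x\|$. This equation proves uniqueness whether or not the cost is differentiable at the minimizer, and it also identifies the degenerate case. Since every positive root of the secular function yields a minimizer, uniqueness of the root is then a corollary. All that must be shown about that function is a change of sign.

The proof therefore needs no derivatives or subgradients, no convexity or monotonicity argument, and no duality theorem. The threshold values need no separate treatment. No result from the references is assumed. The theorem is stated in full in Sec. 3.4.

## 2. The Estimation Problem

Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector or the induced norm of a matrix, and $A^\dagger$ is the pseudoinverse of $A$.

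**PROBLEM 1.** *Let $A\in\mathbf R^{m\times n}$ have full rank, with $m\ge n$. Let $b\in\mathbf R^m$ and $\eta,\eta_b\ge0$. Find all $x\in\mathbf R^n$ that minimize*

$$
\max\big\{\|(A+\delta A)x-(b+\delta b)\| :\ \|\delta A\|\le\eta,\ \|\delta b\|\le\eta_b\big\}. \tag{2.1}
$$

### 2.1. A Geometric Picture

The following picture motivates the proof but is not used in it. For $\eta>0$, the problem amounts to dilating the convex hull of the unit ball and the ellipsoid $\{Ax:\eta\|x\|\le1\}$ until it reaches $b$.

A supporting hyperplane $u^Tz=1$ of the hull can touch the ball only at $u$, and the ellipsoid only at $AA^Tu/\eta^2$. The estimate is determined by the position of the rescaled vector $b$ on the segment between these two points. That position is ambiguous only if the two points coincide.

## 3. Solving the Min-Max Problem

We begin by evaluating the maximum, as in [2]. Put

$$
L(x)=\|b-Ax\|+\eta\|x\| .
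$$

**LEMMA 3.1.** *The maximum in (2.1) equals $L(x)+\eta_b$.*

*Proof.* The triangle inequality shows that it is at most $L(x)+\eta_b$. Choose unit vectors $p,q$ with $Ax-b=\|Ax-b\|\,p$ and $x=\|x\|\,q$. For $\delta A=\eta pq^T$ and $\delta b=-\eta_bp$, the perturbed residual is $(L(x)+\eta_b)\,p$. □

Thus the task is to minimize $L$. If $\eta=0$ or $b=0$, the only minimizer is clearly $A^\dagger b$. From here on we assume that $\eta>0$ and $b\ne0$.

### 3.1. Certifying a Minimizer

Say that $u\in\mathbf R^m$ *certifies* $x$ if $\|u\|\le1$, $\|A^Tu\|\le\eta$, and

$$
b-Ax=\|b-Ax\|\,u,\qquad \eta x=\|x\|\,A^Tu. \tag{3.1}
$$

**LEMMA 3.2.** *Suppose that $u$ certifies some vector. Then the minimizers of $L$ are exactly the vectors that $u$ certifies. There is only one, unless $AA^Tb=\eta^2b$.*

*Proof.* If $\|w\|\le1$, the Cauchy–Schwarz inequality gives $w^Tz\le\|z\|$, with equality if and only if $z=\|z\|w$. Taking $w=u$ and $w=A^Tu/\eta$, we find for every $x$ that

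$$
u^Tb=u^T(b-Ax)+(A^Tu)^Tx\le L(x), \tag{3.2}
$$

with equality if and only if (3.1) holds. By hypothesis equality is attained, which proves the first claim.

Every minimizer $x$ therefore satisfies both (3.1) and $\|b-Ax\|=u^Tb-\eta\|x\|$. Substituting these relations into $b=(b-Ax)+Ax$ gives

$$
b-(u^Tb)\,u=\frac{\|x\|}{\eta}\,\big(AA^Tu-\eta^2u\big). \tag{3.3}
$$

If $AA^Tu\ne\eta^2u$, this equation determines $\|x\|$, and then (3.1) determines $x$. If $AA^Tu=\eta^2u$, it shows that $b$ is a multiple of $u$, so $AA^Tb=\eta^2b$. □

### 3.2. A Root of the Secular Equation

In the notation of [2], write the singular value decomposition of $A$ and the corresponding coordinates of $b$ as

$$
A=U\begin{bmatrix}\Sigma\\0\end{bmatrix}V^T,\qquad U^Tb=\begin{bmatrix}b_1\\b_2\end{bmatrix}. \tag{3.4}
$$

Here $U$ and $V$ are orthogonal, $\Sigma$ is diagonal with positive diagonal entries, and $b_1\in\mathbf R^n$. The vector $b$ lies in the range of $A$ exactly when $b_2=0$, which includes the case $m=n$. The secular function and the two thresholds are

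$$
\mathcal G(\alpha)=b_1^T(\Sigma^2-\eta^2I)(\Sigma^2+\alpha I)^{-2}b_1-\frac{\eta^2}{\alpha^2}\|b_2\|^2, \tag{3.5}
$$

$$
\tau_1=\frac{\|\Sigma^{-1}b_1\|}{\|\Sigma^{-2}b_1\|},\qquad \tau_2=\frac{\|A^Tb\|}{\|b\|}, \tag{3.6}
$$

where $\tau_1$ is used only when $b_2=0$.

For $\alpha>0$ define

$$
y_\alpha=(AA^T+\alpha I)^{-1}b=U\begin{bmatrix}(\Sigma^2+\alpha I)^{-1}b_1\\ b_2/\alpha\end{bmatrix},\qquad x_\alpha=A^Ty_\alpha .
$$

Then $y_\alpha\neq0$, and directly from these definitions,

$$
b-Ax_\alpha=\alpha y_\alpha,\qquad \mathcal G(\alpha)=\|x_\alpha\|^2-\eta^2\|y_\alpha\|^2. \tag{3.7}
$$

Multiplying the first identity by $A^T$ gives

$$
A^T(b-Ax_\alpha)=\alpha x_\alpha,\qquad\text{that is,}\qquad x_\alpha=(A^TA+\alpha I)^{-1}A^Tb. \tag{3.8}
$$

When $b_2=0$ we drop the terms containing $b_2$, and the coordinate formula for $y_\alpha$ extends continuously to $\alpha=0$. In that case

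$$
x_0=A^Ty_0=V\Sigma^{-1}b_1=A^\dagger b\ne0,\qquad Ax_0=b,\qquad \tau_1=\|x_0\|/\|y_0\|.
$$

**LEMMA 3.3.** *Suppose that $\eta<\tau_2$, and that $\eta>\tau_1$ if $b_2=0$. Then $\mathcal G$ has a positive root.*

*Proof.* As $\alpha\to\infty$ we have $\alpha y_\alpha\to b$, so $\alpha^2\mathcal G(\alpha)\to\|A^Tb\|^2-\eta^2\|b\|^2>0$. As $\alpha\to0^+$, the function $\mathcal G(\alpha)$ tends to $-\infty$ if $b_2\ne0$, and to $\|x_0\|^2-\eta^2\|y_0\|^2<0$ if $b_2=0$. The intermediate value theorem gives a root. □

### 3.3. Finding the Certificates

Each of the three possible forms of the solution comes with an explicit certificate.

**LEMMA 3.4.**

(a) *If $\eta\ge\tau_2$, then $u=b/\|b\|$ certifies $0$.*

(b) *If $\alpha>0$ and $\mathcal G(\alpha)=0$, then $x_\alpha\ne0$ and $u=\eta y_\alpha/\|x_\alpha\|$ certifies $x_\alpha$.*

(c) *If $b_2=0$ and $\eta\le\tau_1$, then $u=\eta y_0/\|x_0\|$ certifies $x_0$.*

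*Proof.* In (a), $\|u\|=1$ and $\|A^Tu\|=\tau_2\le\eta$, and (3.1) is immediate.

In (b), (3.7) gives $\|x_\alpha\|=\eta\|y_\alpha\|>0$, so $u$ is the unit vector along the residual $\alpha y_\alpha$. In (c), $\|u\|=\eta/\tau_1\le1$ and the residual is zero. In both cases the first equation of (3.1) follows. Also, in both cases the vector $x$ in question satisfies $A^Tu=\eta x/\|x\|$. This gives the second equation of (3.1) and $\|A^Tu\|=\eta$. □

### 3.4. The Complete Solution

We can now assemble the theorem of [2].

**THEOREM 3.5.** *Problem 1 always has a solution, and its solutions do not depend on $\eta_b$. If $\eta=0$ or $b=0$, the only solution is $A^\dagger b$. For $\eta>0$ and $b\ne0$, the solutions are as follows, in the notation (3.4)–(3.6).*

*First case: $b$ is not in the range of $A$.*

1. *For $\eta\ge\tau_2$, the only solution is $0$.*
2. *For $\eta<\tau_2$, the function $\mathcal G$ has exactly one positive root $\hat\alpha$, and the only solution is $(A^TA+\hat\alpha I)^{-1}A^Tb$.*

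*Second case: $b$ is in the range of $A$. Items 1–3 apply unless $\eta=\tau_1=\tau_2$.*

1. *For $\eta\ge\tau_2$, the only solution is $0$.*
2. *For $\tau_1<\eta<\tau_2$, the function $\mathcal G$ has exactly one positive root $\hat\alpha$, and the only solution is $(A^TA+\hat\alpha I)^{-1}A^Tb$.*
3. *For $\eta\le\tau_1$, the only solution is $V\Sigma^{-1}b_1=A^\dagger b$.*
4. *For $\eta=\tau_1=\tau_2$, the solutions are exactly the vectors $\beta A^\dagger b$ with $0\le\beta\le1$.*

*Proof.* By Lemma 3.1 and the observation after it, we need only minimize $L$ for $\eta>0$ and $b\ne0$. The listed items cover all such data.

If $AA^Tb=\eta^2b$, then $b_2=0$ and $\Sigma b_1=\eta b_1$, so $\eta=\tau_1=\tau_2$ and we are in item 4. In every other item, Lemmas 3.3 and 3.4 provide a certificate for the stated vector, and Lemma 3.2 shows that it is the only minimizer. In the two items numbered 2, every positive root $\alpha$ yields this same nonzero minimizer $\hat x$. By (3.8), $\alpha\hat x=A^T(b-A\hat x)$, so there is only one such root.

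In item 4, Lemma 3.4(a) and Lemma 3.2 show that the minimizers are the solutions of (3.1) with $u=b/\|b\|$. By Lemma 3.4(c), $x_0\ne0$ is one of them. The second equation of (3.1) therefore holds exactly for $x=\beta x_0$ with $\beta\ge0$. For such $x$ the first equation reads $(1-\beta)b=|1-\beta|\,b$, which holds exactly when $\beta\le1$. □

*Remark.* The statement above makes three conventions of [2] explicit. The secular description requires $\eta>0$, which is a standing assumption there. The thresholds require $b\ne0$. Item 4 takes precedence over items 1 and 3, with which it overlaps.

*Remark.* The inequality $\tau_1\le\tau_2$ for $b_2=0$, proved separately in [2], was not needed. It follows from the theorem: if $\tau_2<\tau_1$, then at $\eta=\tau_2$ both $0$ and $A^\dagger b\neq0$ would be the only solution.

## 4. Matrices of Arbitrary Rank

For $\eta>0$ and $b\ne0$, Theorem 3.5 remains true for every nonzero matrix $A$, of any shape and rank $k$. In (3.4), take $\Sigma$ to be the $k\times k$ diagonal matrix of positive singular values, take $V\in\mathbf R^{n\times k}$ with orthonormal columns, and let $b_1\in\mathbf R^k$.

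Lemmas 3.1 and 3.2 do not involve the rank. The remaining steps use only the orthogonality of $U$, the positivity of $\Sigma$, and $V^TV=I$. The proof therefore applies unchanged, with $A^\dagger b$ now the exact solution of least norm when $b_2=0$.

## 5. Conclusion

The solution of the bounded-uncertainty estimation problem rests on one inequality, (3.2), and on its equality case. Three explicit vectors attain the bound, and a change of sign supplies the regularization parameter. Outside the degenerate case, the linear identity (3.3) makes the estimate unique, and hence the parameter as well.
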